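# Which Activations Benefit from Isotropy? The Worst-Case Rademacher Complexity of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Latorre, Dadi, Rolland and Cevher (2021) bounded the Rademacher complexity of nuclear-norm constrained quadratic classifiers by $O(\sqrt{r\log d/n})$, for normalized bounded data of intrinsic dimension $r$ in $\mathbb R^d$. These classifiers are two-layer networks with activation $t^2$. We determine how far their bound can be extended or improved by changing the activation.

We consider bias-free, norm-bounded networks with any locally bounded Borel activation $\psi$ that vanishes at zero. We take the worst case over distributions, in any ambient dimension, with $\|x\|_2^2\le r$ and second moment matrix at most the identity. For $n\ge r\log(er)$ we prove explicit lower and upper bounds in terms of the size and the slope of $\psi$. The two bounds differ by universal constants and by a factor of two in the interval on which the slope is measured.

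Two exact characterizations follow. The rate $\sqrt{r\log r/n}$ holds for all such $r$ and $n$ if and only if $\psi$ is locally Lipschitz, $\psi=O(t^2)$ and $\psi'=O(|t|\sqrt{\log|t|})$ at infinity. The logarithm can be removed if and only if, in addition, $\psi=O(t^2/\sqrt{\log|t|})$ and $\psi'=O(|t|)$.

## 1 Introduction

We return to the question of why isotropic data can make neural networks easier to learn. Latorre et al. (2021) studied it for quadratic classifiers under a nuclear-norm constraint. They found that data of intrinsic dimension $r$ lowers the Rademacher complexity by a factor of about $\sqrt r$, compared with bounds that use only the norm of the data. They proposed this as a step towards general networks, and suggested an extension to polynomials of higher degree.

Their proof identifies the complexity with the spectral norm of a random matrix, which is special to the activation $t^2$. For other activations the standard tool is the contraction inequality, which discards the intrinsic dimension. This leaves open which networks share the improvement, whether some activation does better than the quadratic, and what causes the logarithm in the bound.

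We answer these questions for the worst case over bounded distributions of a given intrinsic dimension. Throughout, the networks have one hidden layer and no biases, the activation vanishes at zero, and $n\ge r\log(er)$. Our contributions are as follows.

**Lower bounds for every activation.** We exhibit two obstructions (Theorem 1). One depends on the size of the activation and carries a logarithm. The other depends on its slope and carries none.

**An upper bound of the same form.** The same two quantities bound the complexity from above, with no dependence on the ambient dimension (Theorem 2). The slope is measured on the whole range of the pre-activations in the upper bound, and on half of it in the lower bound. Together, the bounds characterize the activations for which the quadratic rate holds, and those for which it holds without the logarithm (Corollary 1).

**Comparison of activations.** Among activations of the same supremum norm on the range of the pre-activations, the quadratic has the smallest worst-case complexity up to a constant, logarithm included (Corollary 2). For unit-norm data and the activation $t_+^p$, isotropy saves a factor $r^{(p-1)/2}$ for fixed $1\le p<2$. It saves $\sqrt{r/\log r}$ for every fixed $p\ge2$, so higher degrees bring no further saving.

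### 1.1 Related work

The quadratic case rests on the inequality of Rudelson (1999). It is known that $\log d$ can there be replaced by $\log r$ (Tropp, 2015, Chapter 7), and van Handel (2018, Section 7) gives finer dimension-free bounds. The uniform distribution on an orthogonal basis is the classical example showing that a logarithm is needed for matrices. We claim no novelty for the activation $t^2$, and we reuse that distribution in Theorem 1(a).

Guédon and Rudelson (2007) treat the powers $|t|^p$, $p\ge2$, by chaining. Srebro et al. (2010) obtain localized bounds for smooth nonnegative losses. Both results lose logarithms of the sample size. Even and Massoulié (2021) bound sums of rank-one tensors using effective dimensions, under a subgaussian assumption that we do not make.

Norm-based bounds for general activations appear in Li et al. (2020) and Vardi et al. (2022). They use a bound on the support of the data and do not involve its intrinsic dimension. Li et al. (2026) study networks in which few neurons are active on each input, which is a constraint on the network. For margin losses of halfspaces, Larsen and Schalburg (2025) prove a sharp bound with the factor $\sqrt{\tau\log(e/\tau)}$, where $\tau$ is the margin loss. This is the closest analogue of our rate for the shifted ReLU. To our knowledge, no earlier result gives the dependence on the intrinsic dimension for an arbitrary activation.

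Our upper bound borrows three ideas. The separation of a Gaussian process into a linear part and a quartic part follows van Handel (2018, Section 7). The partitions in Appendix B come from Talagrand's theorem on uniformly convex sets (Talagrand, 2014, Section 4.1), which we reprove by van Handel's interpolation method. Chaining with mutual information is due to Asadi et al. (2018), building on Russo and Zou (2016). The additional step is a log-determinant estimate (Lemma 4), which keeps the slope of the activation from being multiplied by the logarithm.

## 2 Rademacher complexity bounds

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\mathbb B$ for the Euclidean unit ball. The sample $x_1,\dots,x_n$ is i.i.d. from $\mu$, with $\Sigma=\mathbb E xx^T$ and $\Sigma_n=\frac1n\sum_i x_ix_i^T$. The intrinsic dimension is $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|_2$. The $\sigma_i$ are independent uniform signs. The symbols $\lesssim,\gtrsim,\approx$ hide universal constants. We abbreviate

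$$\langle t\rangle=1+|t|,\qquad \ell(t)=\log(e+|t|),\qquad \Phi(t)=\frac{\langle t\rangle^2}{\sqrt{\ell(t)}}.$$

The function $\Phi$ increases with $|t|$.

**Definition 1.** *An activation is a locally bounded Borel function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. Its network class, of unrestricted finite width, is*

$$\mathcal N_\psi=\Big\{x\mapsto\sum_j a_j\psi(u_j^Tx):\ u_j\in\mathbb B,\ \sum_j|a_j|\le1\Big\}.$$

The Rademacher complexity of this class is

$$\mathcal R_{n,\mu}(\mathcal N_\psi)=\mathbb E\sup_{u\in\mathbb B}\Big|\frac1n\sum_{i=1}^n\sigma_i\psi(u^Tx_i)\Big|.$$

We write $\hat{\mathcal R}$ for the same quantity with the sample fixed. Allowing $\sum_j|a_j|\le\lambda$ multiplies both by $\lambda$. By the spectral theorem, $\mathcal N_{t^2}$ is the class $\{x^TAx:\|A\|_{\rm tr}\le1\}$ of Latorre et al.

**Definition 2.** *Let $\mathcal D_r$ be the set of distributions, in any finite dimension, with $\|x\|_2^2\le r$ almost surely and $\|\Sigma\|_2\le1$. The worst-case complexity is*

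$$W_{n,r}(\psi)=\sup_{\mu\in\mathcal D_r}\mathcal R_{n,\mu}(\mathcal N_\psi).$$

Latorre et al. assume $\|x\|_2^2\lesssim\mathbb E\|x\|_2^2$. After rescaling to $\|\Sigma\|_2=1$, such a distribution lies in $\mathcal D_r$ with $r\approx r(\Sigma)$. The rescaling can be absorbed into $\psi$.

**Definition 3.** *The size of $\psi$ on $[-R,R]$, and its slope at resolution $\kappa>0$, are*

$$M(R)=\sup_{|t|\le R}\frac{|\psi(t)|}{\Phi(t)},\qquad L(R,\kappa)=\sup_{|s|\le|t|\le R}\frac{|\psi(t)-\psi(s)|}{\langle t\rangle\,\big(|t-s|+\kappa\langle t\rangle\big)}.$$

Both are finite, even if $\psi$ is discontinuous. If $\psi$ is locally Lipschitz, then $L(R,\kappa)\le\operatorname{ess\,sup}_{|t|\le R}|\psi'(t)|/\langle t\rangle$.

**Assumption 1.** *The integers $r$ and $n$ satisfy $r\ge2$ and $n\ge r\log(er)$. We set $\kappa=\sqrt{r/n}\le1$.*

**Theorem 1.** *Under Assumption 1, the following hold for every activation $\psi$.*

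*(a) The isotropic distribution $\mu$ that is uniform on $\sqrt r e_1,\dots,\sqrt r e_r\in\mathbb R^r$ satisfies*
$$\mathcal R_{n,\mu}(\mathcal N_\psi)\gtrsim\sqrt{r/n}\;M(\sqrt r).$$

*(b) We have*
$$W_{n,r}(\psi)\gtrsim\sqrt{r/n}\;L(\sqrt r/2,\kappa),$$
*even if the supremum is restricted to distributions with $\|x\|_2^2=r$ and $r(\Sigma)=r$.*

**Theorem 2.** *Under Assumption 1, every activation $\psi$ satisfies*

$$W_{n,r}(\psi)\lesssim\sqrt{r/n}\,\big(M(\sqrt r)+L(\sqrt r,\kappa)\big).$$

**Remark 1.** Some restriction near the endpoints is necessary in Theorem 1(b). For $\psi=\mathbf 1\{t\ge\sqrt r\}$, a neuron is nonzero at no more than one point of $\sqrt r\,\mathbb B$. Hence $W_{n,r}\lesssim n^{-1/2}$, whereas $\kappa L(\sqrt r,\kappa)\gtrsim1/r$.

The two theorems match under mild regularity away from the origin. Suppose that $\psi$ is Lipschitz on each of the two intervals $\sqrt r/2\le|t|\le\sqrt r$, with constant $Kr^{-1/2}\sup_{|t|\le\sqrt r}|\psi(t)|$. Splitting an increment at $\pm\sqrt r/2$ gives $L(\sqrt r,\kappa)\lesssim L(\sqrt r/2,\kappa)+KM(\sqrt r)$. The bounds then agree up to a factor $O(1+K)$.

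We prove Theorem 1 here and Theorem 2 in Section 3. The lower bounds use a standard estimate, proved in Appendix A.

**Lemma 1.** *Let $z_1,\dots,z_m$ be distinct atoms of $\mu$, each of mass $\nu/n$, and let $\xi_j=\sum_i\sigma_i\mathbf 1\{x_i=z_j\}$. Then $\mathbb E|\xi_j|\ge\nu/\sqrt{1+3\nu}$. If $\nu\ge\log(em)$, then also*
$$\mathbb E\max(0,\xi_1,\dots,\xi_m)\gtrsim\sqrt{\nu\log(em)}.$$

*Proof of Theorem 1.* (a) Fix $|t|\le\sqrt r$. Put $k=\lfloor r/\max(1,t^2)\rfloor$ and $m=\lfloor r/k\rfloor$. Then $k\ge r/(2\langle t\rangle^2)$ and $m\ge\lfloor\max(1,t^2)\rfloor$, so $\log(em)\gtrsim\ell(t)$.

For a set $S$ of at most $k$ coordinates, the vector $u=(t/\sqrt r)\sum_{j\in S}e_j$ lies in $\mathbb B$. With $z_j=\sqrt r e_j$ we have
$$\sum_i\sigma_i\psi(u^Tx_i)=\psi(t)\sum_{j\in S}\xi_j.$$
Fix $k$ disjoint groups of $m$ coordinates. From each group, put into $S$ a coordinate with the largest $\xi_j$, provided that this value is positive. Lemma 1 with $\nu=n/r$ gives

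$$\mathcal R_{n,\mu}(\mathcal N_\psi)\gtrsim\frac{|\psi(t)|\,k}{n}\sqrt{\frac nr\,\ell(t)}\gtrsim\sqrt{\frac rn}\,\frac{|\psi(t)|}{\Phi(t)}.$$

(b) Fix $|s|\le|t|\le\sqrt r/2$ and let $h=|t-s|+\kappa\langle t\rangle\le3\langle t\rangle$. We need a distribution whose complexity is $\gtrsim\kappa|\psi(t)-\psi(s)|/(\langle t\rangle h)$.

If $h>\sqrt r/2$, then $\langle t\rangle\le3h$, so $|\psi(t)-\psi(s)|/(\langle t\rangle h)\le6M(\sqrt r)$. The distribution of part (a) then suffices.

Otherwise, let $N=\lfloor r/(4h^2)\rfloor\ge r/(8h^2)$ and $\delta=1/(74\langle t\rangle^2)$. Give mass $\delta/N$ to each of the points

$$z_j=\sqrt2\,t\,e_0+\sqrt{r-2t^2}\,e_j,\qquad j=1,\dots,N.$$

Their Gram matrix has norm at most $2t^2N+r$. Their contribution to $\Sigma$ therefore has norm at most $\delta(2t^2+8h^2)\le1$. Place the remaining mass on vectors of length $\sqrt r$ along new coordinate axes, with mass $1/r$ each except for a smaller remainder. Since $1-\delta\ge1/r$, the resulting distribution has $\|\Sigma\|_2=1$ and $\|x\|_2^2=r=r(\Sigma)$.

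For $S\subseteq\{1,\dots,N\}$, let

$$u_S=\frac{e_0}{\sqrt2}+\frac{s-t}{\sqrt{r-2t^2}}\sum_{j\in S}e_j.$$

Then $\|u_S\|_2^2\le\frac12+2Nh^2/r\le1$. The pre-activation $u_S^Tx$ equals $s$ at $z_j$ for $j\in S$, equals $t$ at the other $z_j$, and vanishes on the rest of the support. Comparing $S=\{j:\xi_j>0\}$ with its complement yields

$$\mathcal R_{n,\mu}(\mathcal N_\psi)\ge\frac{|\psi(t)-\psi(s)|}{2n}\sum_{j=1}^N\mathbb E|\xi_j|.$$

Since $h\ge\kappa\langle t\rangle$, we have $\nu=n\delta/N\ge4\delta h^2/\kappa^2\ge4/74$. Lemma 1 gives $\mathbb E|\xi_j|\gtrsim\sqrt\nu$, and so

$$\mathcal R_{n,\mu}(\mathcal N_\psi)\gtrsim|\psi(t)-\psi(s)|\sqrt{\frac{N\delta}{n}}\gtrsim\kappa\,\frac{|\psi(t)-\psi(s)|}{\langle t\rangle h}.\qquad\square$$

**Remark 2.** The lower bounds also apply to the largest absolute gap between test and training loss. Take independent uniform labels $y_i$, and let $G(f)$ be the population hinge loss minus the empirical one. Then
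$$G(f)-G(-f)=\frac1n\sum_iy_i\chi(f(x_i)),\qquad \chi(z)=(1+z)_+-(1-z)_+.$$
As $\chi^{-1}$ is 1-Lipschitz, contraction gives $\mathbb E\sup_{f\in\lambda\mathcal N_\psi}|G(f)|\ge\frac\lambda2\mathcal R_{n,\mu}(\mathcal N_\psi)$.

### 2.1 Improvement upon previous work

When a bound is required for all $r$, the difference between the intervals in the two theorems disappears.

**Corollary 1.** *Let $w:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\sup_y w(2y)/w(y)<\infty$. For an activation $\psi$, the following are equivalent.*

1. *For some $K$, we have $W_{n,r}(\psi)\le Kw(r)\sqrt{r/n}$ for all $r,n$ satisfying Assumption 1.*
2. *The function $\psi$ is locally Lipschitz and, for some $K'$ and almost all $t$,*
$$|\psi(t)|\le K'\,\Phi(t)\,w(\langle t\rangle^2),\qquad|\psi'(t)|\le K'\langle t\rangle\,w(\langle t\rangle^2).$$

*Proof.* Under the second condition, $M(\sqrt r)$ and $L(\sqrt r,\kappa)$ are at most $K'w(4r)$, and Theorem 2 applies.

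Conversely, given $t$, take $r=\lceil4\langle t\rangle^2\rceil\le8\langle t\rangle^2$. Theorem 1(a) gives $|\psi(t)|\lesssim Kw(r)\Phi(t)$. Letting $n\to\infty$ in Theorem 1(b) gives $|\psi(t)-\psi(s)|\lesssim Kw(r)\langle t\rangle|t-s|$ for all $|s|\le|t|$. The doubling property of $w$ completes the proof. $\square$

The choices $w(y)=\sqrt{\log(ey)}$ and $w=1$ give the two characterizations in the abstract. In particular, the bound of Latorre et al., with $\log(er)$ in place of $\log d$, holds for the squared ReLU and for every activation with bounded second derivative.

For comparison, direct contraction gives $\sqrt{r/n}$ times the Lipschitz constant of $\psi$ on $[-\sqrt r,\sqrt r]$. For $t_+^{3/2}$ this is $r^{3/4}/\sqrt n$, while the true order is $\sqrt{r/n}$. For even $\psi$ with $|\psi'(t)|\le K|t|$, one can instead contract from the quadratic class and obtain $K\sqrt{r\log(er)/n}$. That bound multiplies the slope by the logarithm. In Theorem 2 the logarithm multiplies only the size.

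## 3 Proof of the upper bound

The main step is a bound for a fixed sample.

**Theorem 3.** *Suppose that $\|x_i\|_2^2\le r$ for all $i$ and that $\|\Sigma_n\|_2\le1$. Let $\phi$ be locally Lipschitz, with $\phi(0)=0$, $|\phi(t)|\le\Phi(t)$, and $|\phi'(t)|\le\langle t\rangle$ almost everywhere. Then $\hat{\mathcal R}(\mathcal N_\phi)\lesssim\sqrt{r/n}$.*

We need three lemmas. Let $\Psi(t)=t^2/\sqrt{\ell(t)}$. The first lemma bounds an increment of $\phi$ using the slope at an arbitrary third point.

**Lemma 2.** *For $\phi$ as in Theorem 3 and all real $s,t,z$,*
$$|\phi(t)-\phi(s)|\le2\langle z\rangle|t-s|+8\Psi(t-z)+8\Psi(s-z).$$

*Proof.* Let $m=\max(|t-z|,|s-z|)$. If $m\le\langle z\rangle$, then $|\phi'|\le2\langle z\rangle$ between $s$ and $t$. Otherwise $m>1$ and $|s|,|t|\le2m-1$. In that case $|\phi(s)|$ and $|\phi(t)|$ are at most $\Phi(2m-1)\le4\Psi(m)$. $\square$

The second lemma, proved in Appendix B, controls the terms involving $\Psi$. For $A\subseteq\mathbb B$, define
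$$D(A)=\sup_{u,v\in A}\Big(\frac1n\sum_i\Psi\big(x_i^T(u-v)\big)^2\Big)^{1/2}.$$

**Lemma 3.** *For a sample as in Theorem 3, there are nested partitions $\mathcal A_0=\{\mathbb B\},\mathcal A_1,\dots$ of $\mathbb B$, with $|\mathcal A_k|\le2^{2^{k+1}}$, such that*
$$\sup_{u\in\mathbb B}\sum_{k\ge0}2^{k/2}D(A_k(u))\lesssim\sqrt r.$$
*Here $A_k(u)$ is the cell of $\mathcal A_k$ that contains $u$.*

The third lemma controls the linear term, whose weights will change from one scale to the next.

**Lemma 4.** *Let $(\mathbf H_j)_{j\in\mathbb Z}$ and $(\mathbf C_j)_{j\in\mathbb Z}$ be positive semidefinite random matrices, adapted to a filtration $(\mathcal F_j)$ on a finite probability space. Suppose that for all $j$,*
$$\mathbb E[\mathbf H_{j+1}|\mathcal F_j]\preceq\mathbf H_j,\quad \mathbb E[\mathbf C_{j+1}|\mathcal F_j]\preceq\mathbf C_j,\quad \mathbb E\operatorname{tr}\mathbf H_j\le a,\quad \mathbb E\operatorname{tr}\mathbf C_j\le b,$$
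*where $a,b>0$. Then*
$$\sum_{j\in\mathbb Z}2^{-j}\,\mathbb E\log\det(I+4^j\mathbf H_j\mathbf C_j)\le8\sqrt{ab}.$$

*Proof.* Rescaling the two sequences by reciprocal factors, we may assume that $a=b$. Let $P_j=2^{-j}\mathbb E\log\det(I+2^j\mathbf H_j)$, so that $0\le P_j\le a$. Since $\log\det$ is concave and increasing,
$$P_{j+1}\le2^{-j-1}\mathbb E\log\det(I+2^{j+1}\mathbf H_j).$$

For $y\ge0$ we have $2\log(1+y)-\log(1+2y)\ge\frac14\log(1+y^2)$. Indeed, both sides vanish at zero, and the derivatives compare because $(1+y)(1+2y)\le4(1+y^2)$. Applying this to the eigenvalues of $2^j\mathbf H_j$ gives
$$P_j-P_{j+1}\ge\tfrac18\,2^{-j}\,\mathbb E\log\det(I+4^j\mathbf H_j^2).$$
By telescoping, $\sum_j2^{-j}\mathbb E\log\det(I+4^j\mathbf H_j^2)\le8a$. The same holds for $\mathbf C_j$.

Finally, apply the Cauchy–Binet formula and Cauchy–Schwarz to the matrices $[\,I\ \ 2^j\mathbf H_j\,]$ and $[\,I\ \ 2^j\mathbf C_j\,]$. This gives
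$$\det(I+4^j\mathbf H_j\mathbf C_j)^2\le\det(I+4^j\mathbf H_j^2)\det(I+4^j\mathbf C_j^2).$$
Take logarithms and sum. $\square$

*Proof of Theorem 3.* Let $V(u)=n^{-1/2}(\phi(u^Tx_i))_{i\le n}$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Since $V(0)=0$, the usual comparison of signs with Gaussians gives
$$\hat{\mathcal R}(\mathcal N_\phi)\lesssim n^{-1/2}\,\mathbb E\sup_{u\in\mathbb B}g^TV(u).$$
By continuity it suffices to bound the supremum over an arbitrary finite subset of $\mathbb B$. Let $U=U(g)$ be a maximizer over that subset. We show that $\mathbb Eg^TV(U)\lesssim\sqrt r$.

*Step 1: a cell at each scale.* For $j\in\mathbb Z$, let $k_j(u)$ be the least $k\ge0$ with $2^jD(A_k(u))\le2^{k/2}$. The sets $A_{k_j(u)}(u)$ partition $\mathbb B$, and these partitions become finer as $j$ increases. Let $Q_j$ be the cell that contains $U$, and let $\mathcal F_j$ be the $\sigma$-field it generates. Writing $\operatorname{Ent}$ for Shannon entropy, we claim that

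$$\sum_{j\in\mathbb Z}\Big(2^{-j}\operatorname{Ent}(Q_j)+2^j\,\mathbb ED(Q_j)^2\Big)\lesssim\sqrt r.\tag{1}$$

If $2^jD(\mathbb B)\le1$, then $Q_j=\mathbb B$. These indices contribute at most $2D(\mathbb B)$ in total.

For every other $j$ we have $k_j\ge1$ everywhere. Give weight $2^{-2^{k+2}}$ to each cell of level $k$. These weights sum to at most one, so Gibbs' inequality gives $\operatorname{Ent}(Q_j)\le4\,\mathbb E2^{k_j(U)}$. By the definition of $k_j$, the $j$th term of (1) is then at most $5\,\mathbb E2^{k_j(U)-j}$.

If $k_j(u)=k\ge1$, minimality gives $2^{-j}<2^{-(k-1)/2}D(A_{k-1}(u))$. Therefore
$$\sum_{j:\,k_j(u)=k}2^{k-j}\le4\cdot2^{(k-1)/2}D(A_{k-1}(u)).$$
Summing over $k$ and applying Lemma 3 proves (1).

*Step 2: a noisy observation within the cell.* Define
$$\mathbf H(u)=\frac1n\sum_i\langle u^Tx_i\rangle^2x_ix_i^T,\qquad\mathbf H_j=\mathbb E[\mathbf H(U)|\mathcal F_j],\qquad\mathbf C_j=\operatorname{Cov}(U|\mathcal F_j).$$
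We have $\operatorname{tr}\mathbf H(u)\le4r$ and $\operatorname{tr}\mathbf C_j\le1$. The sequence $\mathbf H_j$ is a martingale, and $\mathbb E[\mathbf C_{j+1}|\mathcal F_j]\preceq\mathbf C_j$ by the law of total covariance. Put $\mathbf S_j=\mathbf H_j^{1/2}\mathbf C_j\mathbf H_j^{1/2}$ and $J_j=\mathbb E\log\det(I+4^j\mathbf S_j)$. Lemma 4 gives

$$\sum_j2^{-j}J_j\le16\sqrt r.\tag{2}$$

Let $Z_j$ be standard Gaussian vectors, independent of each other and of $g$. Consider the observations
$$O_j=\big(Q_j,\ 2^j\mathbf H_j^{1/2}U+Z_j\big).$$
Let $I_j$ be the mutual information between $U$ and $O_j$. Given $Q_j$, the second component has covariance $I+4^j\mathbf S_j$. Gaussians maximize entropy for a given covariance, so

$$I_j\le\operatorname{Ent}(Q_j)+\tfrac12J_j.\tag{3}$$

*Step 3: the estimation error.* Let $V_j=\mathbb E[V(U)|O_j]$ and $E_j=\mathbb E\|V(U)-V_j\|_2^2$. Let $U'$ be a conditionally independent copy of $U$ given $O_j$. Draw $U''$ from the law of $U$ given $Q_j$, independently of $(U,U')$ given $Q_j$.

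All three points lie in $Q_j$. Apply Lemma 2 in each coordinate, with $z=x_i^TU''$, to get

$$E_j=\tfrac12\mathbb E\|V(U)-V(U')\|_2^2\lesssim\mathbb E\,(U-U')^T\mathbf H(U'')(U-U')+\mathbb ED(Q_j)^2.$$

Averaging over $U''$ turns the first term on the right into $\mathbb E\|\mathbf H_j^{1/2}(U-U')\|_2^2$. This is twice the least mean squared error for estimating $\mathbf H_j^{1/2}U$ from $O_j$. Given $Q_j$, the best affine estimator has error
$$\operatorname{tr}\big[\mathbf S_j(I+4^j\mathbf S_j)^{-1}\big]\le4^{-j}\log\det(I+4^j\mathbf S_j).$$
Hence $E_j\lesssim4^{-j}J_j+\mathbb ED(Q_j)^2$. Together with (1)–(3), this gives

$$\sum_{j\in\mathbb Z}\big(2^{-j}I_j+2^jE_j\big)\lesssim\sqrt r.\tag{4}$$

*Step 4: chaining.* Let $v$ be a bounded vector-valued function of an observation $O$. The Donsker–Varadhan inequality, applied to the law of $g$ given $O$, shows that for every $\alpha>0$,

$$\mathbb Eg^Tv\le\alpha^{-1}I(g;O)+\tfrac\alpha2\,\mathbb E\|v\|_2^2.\tag{5}$$

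Given $U$, the observations are independent of each other and of $g$. Thus $I(g;O_j,O_{j+1})\le I_j+I_{j+1}$. Taking $\alpha=2^j$ in (5), we obtain
$$\mathbb Eg^T(V_{j+1}-V_j)\le2^{-j}(I_j+I_{j+1})+2^j(E_j+E_{j+1}).$$

By (4), $E_j\to0$ as $j\to+\infty$, so $\mathbb Eg^TV_j\to\mathbb Eg^TV(U)$. Also $I_j\to0$ as $j\to-\infty$. Since the $V_j$ are uniformly bounded, (5) with arbitrarily small $\alpha$ gives $\limsup_{j\to-\infty}\mathbb Eg^TV_j\le0$. Summing the increments and using (4) finishes the proof. $\square$

*Proof of Theorem 2.* Write $M=M(\sqrt r)$ and $L=L(\sqrt r,\kappa)$. We may assume that $M>0$. Let $t_j=(1+\kappa)^j-1$ for $j\ge0$, so that $t_{j+1}-t_j=\kappa\langle t_j\rangle$. Let $\phi$ interpolate $\psi$ linearly between the points $\pm t_j$ that lie in $[-\sqrt r,\sqrt r]$, and let it be constant beyond the outermost ones.

For $t_j\le t\le\min(t_{j+1},\sqrt r)$ we have $\langle t\rangle\le2\langle t_j\rangle$, and hence $|\psi(t)-\psi(t_j)|\le6L\kappa\langle t_j\rangle^2$. The same holds on the negative axis. It follows that
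$$|\phi'(t)|\le6L\langle t\rangle,\qquad|\phi(t)|\le4M\Phi(t)$$
almost everywhere on $\mathbb R$, and that $|\psi(t)-\phi(t)|\le12L\kappa\langle t\rangle^2$ for $|t|\le\sqrt r$.

Fix a sample from $\mu\in\mathcal D_r$ and put $\theta^2=\max(1,\|\Sigma_n\|_2)$. Theorem 3 applies to the points $x_i/\theta$ and the function $t\mapsto\phi(\theta t)/(\theta^2(6L+4M))$. It gives $\hat{\mathcal R}(\mathcal N_\phi)\lesssim\kappa(L+M)\theta^2$.

For $u\in\mathbb B$ we have $\frac1n\sum_i\langle u^Tx_i\rangle^2\le4\theta^2$. Replacing $\phi$ by $\psi$ therefore adds at most $48L\kappa\theta^2$. It remains to show that $\mathbb E\theta^2\lesssim1$.

We use the intrinsic matrix Chernoff bound (Tropp, 2015, Theorem 7.2.1). Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $\beta$, and suppose that $\mathbb EY\preceq T$. The bound states that
$$\mathbb E\|Y\|_2\le(e-1)\|T\|_2+\beta\log\big(2\operatorname{tr}T/\|T\|_2\big).$$
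Take $Y=\Sigma_n$ and $\beta=r/n$, and obtain $T$ from $\Sigma$ by raising one largest eigenvalue to 1. Then $\mathbb E\|\Sigma_n\|_2\le e-1+(r/n)\log(2r+2)\lesssim1$. $\square$

## 4 Quadratic vs other activations

To measure the benefit of isotropy, we hold the norm of the data fixed while $r$ varies. Let $\overline W_{n,r}(\psi)$ be the worst-case complexity over distributions with $\|x\|_2\le1$ and $\|\Sigma\|_2\le1/r$. Thus
$$\overline W_{n,r}(\psi)=W_{n,r}\big(\psi(\cdot/\sqrt r)\big).$$

**Corollary 2.** *Under Assumption 1, every activation satisfies*

$$\overline W_{n,r}(\psi)\gtrsim\sup_{|t|\le1}|\psi(t)|\,\sqrt{\frac{\log(er)}{rn}}.\tag{6}$$

*Moreover, the following rates hold.*

*(a) For $|t|^p$ and $t_+^p$ with $1\le p\le2$, reading $1/0=\infty$,*
$$\overline W_{n,r}\approx\sqrt{\frac{\min\{1/(2-p),\ \log(er)\}}{r^{p-1}\,n}}.$$

*(b) For $|t|^p$, $t_+^p$ and $\operatorname{sign}(t)|t|^p$ with $p\ge2$, the bound (6) is attained up to a constant depending on $p$.*

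*(c) For the shifted ReLU $(t-b)_+$ with $0\le b\le\frac12$,*
$$\overline W_{n,r}\approx\frac{\sqrt{\log(e+b\sqrt r)}}{(1+b\sqrt r)\sqrt n}.$$

*(d) For the ramp $\min\{1,(t-\frac14)_+/\gamma\}$ with $0<\gamma\le\frac14$,*
$$\overline W_{n,r}\approx\frac{\sqrt{\log(er)}+\min\{1/\gamma,\sqrt{n/r}\}}{\sqrt{rn}}.$$

*Proof.* Since $\Phi$ increases with $|t|$, the rescaled activation has $M(\sqrt r)\ge\sup_{|t|\le1}|\psi(t)|/\Phi(\sqrt r)$. Theorem 1(a) then gives (6).

In (a) and (b), homogeneity gives $\overline W_{n,r}=r^{-p/2}W_{n,r}$. For $1\le p\le2$ we have $L(\sqrt r,\kappa)\le2$ and
$$M(\sqrt r)\approx\sup_{1\le t\le\sqrt r}t^{p-2}\sqrt{\log(et)}\approx\sqrt{\min\{1/(2-p),\log(er)\}}.$$
For $p\ge2$ we have $L(\sqrt r,\kappa)\le p\,r^{(p-2)/2}$ and $M(\sqrt r)\approx r^{(p-2)/2}\sqrt{\log(er)}$.

In (c), the rescaled activation is $r^{-1/2}(t-\beta)_+$ with $\beta=b\sqrt r$. The function $(t-\beta)_+$ has $L(\sqrt r,\kappa)\le1/\langle\beta\rangle$ and $M(\sqrt r)\approx\sqrt{\ell(\beta)}/\langle\beta\rangle$. For the lower estimate on $M$, take $t=\beta+\langle\beta\rangle/3\le\sqrt r$.

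In (d), the rescaled activation rises from 0 to 1 on an interval of length $\gamma\sqrt r$ inside $[\sqrt r/4,\sqrt r/2]$. Hence $M(\sqrt r)\approx\sqrt{\log(er)}/r$, and
$$L(\sqrt r/2,\kappa)\approx L(\sqrt r,\kappa)\approx\frac1{r(\gamma+\kappa)}.$$
In each case, Theorems 1 and 2 give the stated rate. $\square$

In cases (a)–(c), the lower bound is attained by an exactly isotropic distribution in dimension $r$. The ReLU gains nothing from isotropy, and the gain for $t_+^p$ grows with $p$ until it saturates at $p=2$. Case (d) shows that the slope term cannot be omitted.

For an integer $m\ge2$, the class $\mathcal N_{t^m}$ is the unit ball of the symmetric tensor nuclear norm. Case (b) therefore gives the worst-case rate for the higher-degree extension proposed by Latorre et al. Under their scaling $\|x\|_2^2\approx d$ and $r\approx d^s$, with $m$ fixed, this rate is $d^{(m-s)/2}\sqrt{\log(er)/n}$.

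## 5 Discussion

The worst-case effect of the intrinsic dimension is governed by two features of the activation. Its size measures what a neuron gains by selecting a few rare inputs, and the selection produces the logarithm. Its slope measures what a neuron gains by perturbing many pre-activations at once. The logarithm in the quadratic bound appears because $t^2$ exceeds the critical size $t^2/\sqrt{\log|t|}$.

Our lower bounds concern Rademacher complexity and uniform generalization gaps. They do not exclude better guarantees for particular algorithms or distributions. The construction for the slope also lets the ambient dimension grow with $n$, so rough activations may have smaller complexity when that dimension is fixed. Finally, for fixed $r$, we have not determined the complexity of activations that are rough near the endpoints $\pm\sqrt r$.

## References

- A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
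- M. Even and L. Massoulié. Concentration of non-isotropic random tensors with applications to learning and empirical risk minimization. arXiv:2102.04259, 2021.
- O. Guédon and M. Rudelson. $L_p$-moments of random vectors via majorizing measures. *Advances in Mathematics*, 2007.
- K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- F. Latorre, L. Dadi, P. Rolland and V. Cevher. The effect of the intrinsic dimension on the generalization of quadratic classifiers. *NeurIPS*, 2021.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- X. Li, Z. Sha, J. Jiang, J. Gao and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- Z. Li, C. Ma and L. Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132, 2020.
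- M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- J. A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.
- R. van Handel. Chaining, interpolation, and convexity II: The contraction principle. *Annals of Probability*, 2018. arXiv:1610.05199.
- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

## A Proof of Lemma 1

We have $\mathbb E\xi_j^2=\nu$ and $\mathbb E\xi_j^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|\xi_j|\ge(\mathbb E\xi_j^2)^{3/2}/(\mathbb E\xi_j^4)^{1/2}$, which proves the first claim.

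For the second, let $n_j$ be the number of sample points equal to $z_j$. Since $\nu\ge1$, we have $\mathbb En_j^2\le2\nu^2$. The Paley–Zygmund inequality gives $\mathbb P(n_j\ge\nu/2)\ge1/8$. Hence the set $J=\{j:n_j\ge\nu/2\}$ has at least $m/16$ elements with probability at least $1/16$.

Condition on such a sample. The $\xi_j$ are now independent sums of signs. Put $b=\max(1,\lfloor\log_{11}|J|\rfloor)$. Then $b\gtrsim\log(em)$, and $b\le n_j$ for every $j\in J$.

For $j\in J$, divide the signs in $\xi_j$ into $b$ blocks, each of length at least $\nu/(4b)$. By symmetry and Paley–Zygmund, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $3/32>1/11$. Thus $\xi_j\ge\sqrt{\nu b}/4$ with probability at least $11^{-b}$. Since $|J|\,11^{-b}\ge1/11$, this happens for some $j$ with probability at least $1-e^{-1/11}$. $\square$

## B Proof of Lemma 3

Write $\|v\|_{(q)}=(\frac1n\sum_i|x_i^Tv|^q)^{1/q}$ and $h_k=\sqrt r\,2^{-k/2}$. Unless stated otherwise, diameters refer to the seminorm $\|\cdot\|_{(4)}$.

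*Step 1: covering.* We claim that $\mathbb B$ is covered by $2^{2^k}$ sets of diameter at most $\epsilon_k$, where
$$\epsilon_k^2=C\,h_k\sqrt{\ell(h_k)}$$
and $C$ is a universal constant.

We use the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). For any seminorm, it states that $\mathbb B$ is covered by at most $\exp(C'(\mathbb E\|g\|)^2/\epsilon^2)$ balls of radius $\epsilon$, where $g$ is standard Gaussian and $C'$ is universal.

Take $q=2+2\ell(h_k)\ge4$. Since $\mathbb E\|g\|_{(q)}\le\sqrt{qr}$, we obtain a cover by $2^{2^k}$ subsets of $\mathbb B$ of $\|\cdot\|_{(q)}$-diameter at most $a=C''\sqrt q\,h_k$. A difference $v$ of two points in one such set also satisfies $\|v\|_{(2)}\le2$. By Hölder's inequality,
$$\|v\|_{(4)}^4\le\|v\|_{(2)}^{\frac{2(q-4)}{q-2}}\,\|v\|_{(q)}^{\frac{2q}{q-2}}\le4a^2\,a^{2/\ell(h_k)}\lesssim h_k^2\,\ell(h_k).$$
This proves the claim. Note that $\sqrt2\le\epsilon_k^2/\epsilon_{k+1}^2\le2$.

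*Step 2: partitions.* We construct nested partitions for which $a_k(u)=\operatorname{diam}(A_k(u))/\epsilon_k$ satisfies

$$\sup_{u\in\mathbb B}\sum_{k\ge0}a_k(u)^2\lesssim1.\tag{7}$$

Let $\lambda_k=1/(64\epsilon_k^2)$. For $u\in\mathbb B$, let $y_k(u)$ minimize
$$F_{k,u}(y)=\|y\|_2^2+\lambda_k\|u-y\|_{(4)}^2.$$
Denote the minimum by $K_k(u)\in[0,1]$, and put $b_k(u)=\|u-y_k(u)\|_{(4)}\le8\epsilon_k$.

For $k\ge1$, evaluating $F_{k-1,u}$ at $y_k(u)$ gives
$$K_k(u)-K_{k-1}(u)\ge(\lambda_k-\lambda_{k-1})b_k(u)^2\ge\tfrac14\lambda_kb_k(u)^2.$$
Since also $\lambda_0b_0(u)^2\le K_0(u)$, we obtain

$$\sum_{k\ge0}b_k(u)^2/\epsilon_k^2\le256.\tag{8}$$

Strong convexity gives $F_{k,u}(y_k(v))\ge K_k(u)+\|y_k(u)-y_k(v)\|_2^2$. Add the same inequality with $u$ and $v$ exchanged. The squared Euclidean norms of the minimizers cancel, leaving

$$\|y_k(u)-y_k(v)\|_2\le\sqrt{\lambda_k}\,\big(\|u-v\|_{(4)}+\max\{b_k(u),b_k(v)\}\big).\tag{9}$$

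Start with $\mathcal A_0=\{\mathbb B\}$. Given a cell of $\mathcal A_k$ of diameter $\Delta$, first split it according to the least $\beta\in\{8\epsilon_k2^{-l}:l=0,\dots,k\}$ with $b_k(u)\le\beta$. This gives at most $k+1$ classes. Each member $u$ of a class satisfies $\beta\le2b_k(u)+8\epsilon_k2^{-k}$.

By (9), the minimizers $y_k(u)$ from one class lie in a Euclidean ball of radius $(\Delta+\beta)/(8\epsilon_k)$. By Step 1, that ball is covered by $2^{2^k}$ sets of diameter at most $(\Delta+\beta)/8$. Split the class according to the first of these sets that contains $y_k(u)$. The resulting cells form $\mathcal A_{k+1}$, and each has diameter at most $\Delta/8+3\beta$. Therefore
$$a_{k+1}(u)\le\tfrac14a_k(u)+12\,b_k(u)/\epsilon_k+48\cdot2^{-k}.$$

For any $v\in\mathbb B$, two of the points $v,0,-v$ lie in the same set of the cover at level zero. Hence $\|v\|_{(4)}\le\epsilon_0$, and $a_0(u)\le2$. Taking $\ell_2$ norms of finite initial segments in the recursion, and using (8), proves (7). The number of cells satisfies
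$$\log_2|\mathcal A_k|\le\sum_{j<k}\big(\log_2(j+1)+2^j\big)\le2^{k+1}.$$

*Step 3: cancelling the logarithm.* If $h_k\le1$, the bound $\Psi(t)\le t^2$ gives
$$D(A_k(u))\le a_k(u)^2\epsilon_k^2\lesssim a_k(u)^2h_k.$$

If $h_k>1$, we distinguish $|t|\le\sqrt{h_k}$ from $|t|>\sqrt{h_k}$. Since $\ell(\sqrt{h_k})\ge\ell(h_k)/2$, we have
$$\Psi(t)\le\sqrt{h_k}\,|t|+t^2\sqrt{2/\ell(h_k)}.$$
The $\|\cdot\|_{(2)}$-diameter of $\mathbb B$ is at most 2, so $D(A_k(u))\lesssim\sqrt{h_k}+a_k(u)^2h_k$.

Finally, $2^{k/2}=\sqrt r/h_k$, and (7) gives
$$\sum_{k\ge0}2^{k/2}D(A_k(u))\lesssim\sqrt r\,\Big(\sum_{k:\,h_k>1}h_k^{-1/2}+\sum_{k\ge0}a_k(u)^2\Big)\lesssim\sqrt r.\qquad\square$$
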